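# Multi-dimensional Parametric Mincuts without a Full Graph Cut per Labelling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Jung and Kohli compute all minimizers of the Lagrangian of a submodular energy under $m$ constraints, at the price of at least one graph cut on all $n$ pixels for each minimizer. We ask whether this price is necessary. In the worst case it is: under the Strong Exponential Time Hypothesis, some instances with $O(n^m)$ facets need time $n^{m+1-o(1)}$. A small random perturbation of the unary potentials changes the answer. For every fixed $m\ge2$, we compute all minimizers over a bounded search region with graph cuts of expected total size $O(n^m)$, in expected time $n^{m+o(1)}$ on image grids. The constraints need not be monotone or linear. If one of them is the size of the object, independent pixel noise suffices. For Gaussian noise and the usual size, boundary and moment constraints there are $\Theta(n^m)$ minimizers, so each costs a constant number of pixels on average.

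## 1 Introduction

Statistics of an object, such as its area and boundary length, are useful prior knowledge in image segmentation. Lim, Jung and Kohli [16] impose $m$ such statistics with Lagrange multipliers. The labellings that minimize the Lagrangian for some multiplier form the *characteristic set*. Each of them is an exact Maximum a Posteriori (MAP) solution among the labellings with the same statistics.

Their algorithm DualSearch finds this set with one graph cut for each labelling and one for each vertex of the dual function. Every cut involves the whole image. With size and boundary constraints, a $120\times120$ image yields between 107,000 and 325,000 labellings, and the search takes up to half an hour [16, Table 1].

The classical one-parameter algorithm does much better. When the minimum cuts are nested, Gallo, Grigoriadis and Tarjan [10] find all of them within the time bound of a single push-relabel computation. With several parameters the cuts are no longer nested. We ask whether the factor $n$ can still be saved.

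### 1.1 Our contribution

We show that it can be saved on noisy instances, and that in general it cannot be saved without noise.

Our algorithm, CubeSearch, subdivides the space of multipliers into cubes. Two graph cuts fix most labels throughout a cube, and DualSearch is run only on small cubes and the remaining pixels. We analyse it for an arbitrary submodular energy whose unary potentials receive independent noise and a common random offset. Fix the noise level, the search region and $m$.

- Each pixel takes part in $O(n^{m-1}+\log n)$ graph cuts in expectation (Theorem 2). On grids the expected running time is $n^{m+o(1)}$ (Theorem 3).
- The expected numbers of labellings and of vertices are $O(n^m)$. On graphs with $O(n)$ edges they differ by $O(n^{m-1/2})$ (Theorem 4). This gives a reason for the near equality of the two counts in [16, Table 1].
- The offset is unnecessary when size is one of the constraints (Corollary 1).
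- Without noise, time $n^{m+1-o(1)}$ is necessary under the Strong Exponential Time Hypothesis (Theorem 5).
- For the image constraints of [16] and Gaussian noise there are $\Omega(n^m)$ labellings, so the exponent $m$ is optimal (Theorem 6).

The main difficulty is that noise does not make the problem local. The couplings are arbitrary, so a constant fraction of the image may change label at once. We show that the vertices at which this happens are rare enough to pay for their size.

### 1.2 Related work

DualSearch extends the method of Eisner and Severance [9]. The general enumeration methods for several parameters [3, 17] likewise solve at least one full instance per solution. Dynamic graph cuts [14] reuse flows, and Hoefling's fused lasso algorithm [12] computes flows only inside fused groups. We know of no earlier guarantee that saves a factor $n$ with several parameters, or with one non-monotone parameter. With unrestricted coefficients, the number of cuts can be superpolynomial for one parameter [7] and exponential for two monotone parameters [1].

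Our rule for fixing labels rests on Topkis's monotonicity theorem [21]. Recursive bisection with contraction is standard for one monotone parameter and for total variation denoising [8, 10, 11]. Here the monotone parameter is an auxiliary one, used to control the others.

The analysis is a smoothed analysis in the sense of [20]. Brunsch and Röglin [6] bound the expected number of Pareto optima by $O(n^{2d})$ when $d$ of $d+1$ objectives are linear and perturbed. In our model the constraints are not perturbed. Sharma [19] bounds the expected number of changes of a one-parameter minimum cut with random edge weights, without an enumeration algorithm.

Our Lemma 3 uses a change of variables of Kac–Rice type. Lemma 4 adapts the isolation arguments of [2, 18], measuring gaps relative to Hamming distance. The lower bound uses the split-and-list method [22], which was applied to other flow problems in [15].

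## 2 Setup and preliminaries

### 2.1 Energy minimization with constraints

Let $G=(V,E)$ have $n\ge2$ nodes, called pixels. We identify a labelling $x\in\{0,1\}^V$ with the set of pixels labelled 1. The energy $f$ and the constraint functions $H=(h_1,\dots,h_m)$ are sums of unary and pairwise terms on $G$. The Lagrangian and its dual are

$$L(x,\lambda)=f(x)+\lambda^TH(x),\qquad g(\lambda)=\min_xL(x,\lambda).$$

As in [16], $m$ is constant and $L(\cdot,\lambda)$ is submodular for every $\lambda$ in a search box $S$. Implied constants may depend on $m$. We normalize so that

$$S=[0,1]^m,\qquad |h_i(x)-h_i(y)|\le|x\triangle y|\quad\text{for all }i,x,y.\tag{1}$$

The characteristic set $\chi_g$ consists of the minimizers of $L(\cdot,\lambda)$ for $\lambda\in S$. The *cell* of a labelling is the set of $\lambda\in S$ at which it is a minimizer. A *facet* of $g$ is an affine function $L(x,\cdot)$ whose cell has dimension $m$. The set $\mathcal V_g$ of *vertices* consists of the vertices of $\{(\lambda,z):\lambda\in S,\ z\le g(\lambda)\}$, identified with their projections to $S$. We write $\chi_Q$ and $\mathcal V_Q$ when $S$ is replaced by a box $Q$.

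We use the following from [16]. On a box $Q$, DualSearch finds every facet, with a labelling for each, using at most $|\mathcal V_Q|+|\chi_Q|$ graph cuts. This number and its geometric work are polynomial in $|\chi_Q|$.

### 2.2 Noise model

Unless stated otherwise,

$$f(x)=f_0(x)+\sum_{p\in x}(\xi_p+\zeta),\tag{2}$$

where $f_0$ is arbitrary. The *pixel noises* $\xi_p$ and the *offset* $\zeta$ are independent, and their densities are at most $\phi$, where $\phi\ge1$. Section 4 treats instances without the offset.

The normalization (1) only affects $\phi$. Suppose the search box has sides $M_i$, and changing one label changes $h_i$ by at most $D_i$. We translate and rescale the multipliers and divide $L$ by $\max_iM_iD_i$. This multiplies $\phi$ by the same number.

### 2.3 Thresholds

We introduce an auxiliary parameter by setting $L_t(x,\lambda)=L(x,\lambda)+t|x|$.

**Lemma 1** (cf. [21]). *Let $F$ be submodular, and let $F'-F$ be strictly increasing under inclusion. Then every minimizer of $F'$ is contained in every minimizer of $F$. In particular, this holds for $F=L_t(\cdot,\lambda)$ and $F'=L_{t'}(\cdot,\lambda')$ when $t'-t>\|\lambda-\lambda'\|_1$.*

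*Proof.* Let $x$ minimize $F$ and let $y$ minimize $F'$. Then $F(y)-F(x\cap y)\ge F(x\cup y)-F(x)\ge0$. If $y\ne x\cap y$, it follows that $F'(y)>F'(x\cap y)$, a contradiction. The last claim follows from (1). ∎

Hence each pixel $p$ has a *threshold* $u_p(\lambda)$. It belongs to every minimizer of $L_t(\cdot,\lambda)$ when $t<u_p(\lambda)$, and to none when $t>u_p(\lambda)$. By Lemma 1, $u_p$ is 1-Lipschitz in the $\ell_1$ norm. Increasing $\zeta$ decreases $u_p$ by the same amount, so for fixed $\lambda$,

$$\Pr\big(|u_p(\lambda)|\le\eta\big)\le2\phi\eta.\tag{3}$$

The same statements hold when the labels of some other pixels are fixed.

## 3 Computing the Characteristic Set

### 3.1 Algorithm description

The algorithm has one parameter, a power of two $\delta\le1$. A call receives a cube $Q$ and two labellings $y^-\subseteq y^+$. The first call is CubeSearch$(S,\emptyset,V)$.

> **Algorithm 1:** CubeSearch$(Q,y^-,y^+)$
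>
> 1. Let $c$ be the centre of $Q$ and $s$ its side length.
> 2. Among the labellings $y^-\subseteq x\subseteq y^+$, find a minimizer $x^-$ of $L_{ms}(\cdot,c)$ and a minimizer $x^+$ of $L_{-ms}(\cdot,c)$.
> 3. If $x^-=x^+$, report this labelling and return.
> 4. If $s=\delta$, run DualSearch on $Q$ over the labellings $x^-\subseteq x\subseteq x^+$, report its output and return.
> 5. Call CubeSearch$(Q',x^-,x^+)$ for each of the $2^m$ subcubes $Q'$ of side $s/2$.

The pixels of $x^+\setminus x^-$ are *free* in $Q$. The other pixels have fixed labels, and their contributions to $f$ and $H$ are absorbed into unary and constant terms. Each later minimization is therefore a graph cut on the subgraph induced by the free pixels. Only these pixels *take part* in the cut, and their number is its *size*.

Writing out every labelling would itself cost a factor $n$. The algorithm instead reports $(H(x),f(x))$, the labels of the free pixels, and a pointer into the recursion tree. Each node of the tree stores the labels fixed there, so any chosen labelling can be read off a single path. Repetitions are removed by sorting the reports of each cube by $H(x)$ and merging the lists.

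**Example of execution.** Let $m=1$ and $L(x,\lambda)=(\lambda-0.1)x_1+(0.9-\lambda)x_2$. The successive minimizers $\{1\},\emptyset,\{2\}$ do not form a chain. The thresholds are $0.1-\lambda$ and $\lambda-0.9$. Both pixels are free in $[0,1]$, only the first is free in $[0,\frac12]$, and only the second is free in $[\frac12,1]$.

### 3.2 Correctness and cost of the algorithm

The proofs are in Appendix A. We begin with the structure of ties.

The minimizers at a point $\lambda$ are closed under union and intersection. Choose a maximal chain $x_0\subset\dots\subset x_r$ of them, and call the sets $A_i=x_i\setminus x_{i-1}$ the *blocks* at $\lambda$. Every minimizer $x$ is the union of $x_0$ and some blocks, since otherwise some $x_{i-1}\cup(x\cap x_i)$ would refine the chain. In particular, the blocks do not depend on the chain, apart from their order.

A pixel is *tied* if it lies in a block, and $\tau(\lambda)$ is the number of tied pixels. We call $\lambda$ *linked* if an edge of $G$ joins two different blocks.

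In the next two lemmas, $Q$ is a fixed box on which $L$ is submodular. Its faces include $Q$ itself. A point is *on* a face if it lies in the relative interior of that face.

**Lemma 2.** *Almost surely, every point on a $k$-dimensional face of $Q$ has at most $k$ blocks, with equality exactly at the vertices. Moreover, every labelling in $\chi_Q$ is the unique minimizer on an open subset of $Q$, and $|\chi_Q|\le2^m|\mathcal V_Q|$.*

**Theorem 1.** *On every instance, CubeSearch finds all facets of $g$. Under (2), its output is almost surely $\chi_g$.*

The next lemma is the main estimate. Part (b) says that the bound for vertices involving a given pixel is smaller by a factor of order $n$ than the bound for all vertices, however strong the couplings are.

**Lemma 3.** *Let $\Phi$ be a face of $Q$ of dimension $k\ge1$, and put $\beta=k!\,\phi^k\operatorname{vol}_k(\Phi)$. Fix a pixel $p$ and $\eta>0$. The following bounds hold in expectation for the vertices $\lambda$ on $\Phi$.*

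*(a) Their number is at most $\beta n^k$. This also holds for any fixed value of $\zeta$.*

*(b) The number at which $p$ is tied is at most $k\beta n^{k-1}$.*

*(c) The number at which $p$ is not tied and $|u_p(\lambda)|\le\eta$ is at most $4\phi\eta\beta n^k$.*

*(d) The sum of $1/\tau(\lambda)$ over the linked ones is at most $2k^2\beta|E|n^{k-2}$.*

**Theorem 2.** *Let $1/(2n\phi)<\delta\le1/(n\phi)$. The expected number of graph cuts in which any given pixel takes part is*

$$O\big(\phi^mn^{m-1}+\phi\log(n\phi)\big).$$

*For $m\ge2$, the expected total size of all graph cuts is therefore $O((n\phi)^m)$.*

To account for the geometric work of DualSearch, we need a tail bound. For a cube $Q\subseteq S$ of side $\delta$, let $N_Q$ be the number of labellings $x$ with $L(x,\lambda)\le g(\lambda)+\delta$ for some $\lambda\in Q$.

**Lemma 4.** *For every fixed $\zeta$ and every integer $k\ge1$,*

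$$\Pr(N_Q\ge2^k)\le n^m\big(16mn\phi\delta\ln(en)\big)^k.$$

**Theorem 3.** *Let $\phi$ be constant. For a suitable $\delta=n^{-1-o(1)}$, each pixel takes part in $n^{m-1+o(1)}$ graph cuts in expectation. All other work takes $(n+|E|)\,n^{m-1+o(1)}$ expected arithmetic operations. If $G$ is planar, the whole algorithm takes $n^{m+o(1)}$ expected arithmetic operations.*

Lemma 3 also describes the output. For comparison, the general bound in [16] is $|\mathcal V_g|=O(|\chi_g|^{m+1})$.

**Theorem 4.** *Both $\mathbb E|\chi_g|$ and $\mathbb E|\mathcal V_g|$ are $O((n\phi)^m)$, and*

$$\mathbb E\,\big||\mathcal V_g|-|\chi_g|\big|=O\big(\phi^mn^{m-1}\sqrt{1+|E|}\big).$$

## 4 Instances with less noise

### 4.1 Independent pixel noise

When size is a constraint, the offset only translates the multipliers. The algorithm can then supply it without changing the problem.

**Corollary 1.** *Suppose that $h_1(x)=|x|$ and $\zeta=0$. Then Theorem 4 still holds, and a randomized version of CubeSearch satisfies Theorems 1–3.*

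*Proof.* Draw an artificial offset uniformly from $[0,1]$. The Lagrangian is submodular on $S'=[-1,1]\times[0,1]^{m-1}$, which is a union of two unit cubes. Run CubeSearch on both. After translating back by the offset, the computed cells cover $S$, and we keep those that meet $S$. The proof of Lemma 2 does not use $\zeta$, so that lemma also applies to the original instance.

For Theorem 4, the interior vertices of $S$ translate to interior vertices of $S'$ with the same blocks. The boundary vertices of $S$ are bounded by Lemma 3(a), which needs no offset. ∎

For general constraints, suppose that $\zeta=0$ and the $\xi_p$ are independent $N(0,\sigma^2)$ variables, with $\sigma$ fixed. Their mean is independent of the deviations from it and has density $O(\sqrt n)$. Thus (3) holds with an extra factor $O(\sqrt n)$. The proof of Theorem 3 uses the offset only through (3), so its bounds hold with this extra factor.

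### 4.2 Arbitrary instances

Call an instance *short* if all coefficients of $f_0$ and $H$ are multiples of $1/U$ of absolute value at most $U$, for an integer $U=n^{O(1)}$. On such an instance the algorithm can add the noise itself, in finite precision.

**Corollary 2.** *Fix $\sigma>0$. Given a short instance, one can compute in expected time $(n+|E|)\,n^{m-1+o(1)}$ an energy $f$ and all facets of its dual, with a labelling for each. The energy $f$ is obtained by changing each unary coefficient of $f_0$ by at most $\sigma$.*

Each reported labelling $x$ therefore satisfies $f_0(x)\le f_0(y)+\sigma|x\triangle y|$ whenever $H(y)=H(x)$.

The perturbation cannot be omitted. The Strong Exponential Time Hypothesis (SETH) [13] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables has no $O(2^{(1-\varepsilon)N})$-time algorithm. We use its usual form for randomized algorithms.

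**Theorem 5.** *Assume SETH, and fix $m\ge1$ and $\varepsilon>0$. No algorithm lists the facets of $g$ for all unperturbed short instances in time $O(n^{m+1-\varepsilon})$. This holds even when $|E|=n^{1+o(1)}$ and the constraints are linear with coefficients in $\{-1,0,1\}$, so that there are only $O(n^m)$ facets.*

## 5 Applications

### 5.1 Image segmentation

Let $G$ be the square four-neighbour grid, with pixel positions $c_p\in[0,1]^2$. A *moment constraint* has the form $\sum_{p\in x}P(c_p)$ for a fixed polynomial $P$. The size, mean, variance and covariance constraints of [16] take this form after denominators are cleared.

**Theorem 6.** *Let $m\ge2$ and $h_1(x)=|x|$. Suppose that the constraints are moment constraints with linearly independent polynomials, except that one may be a fixed nonzero multiple of the boundary length. Let the potentials of $f_0$ be bounded by a constant, let $\zeta=0$, and let the $\xi_p$ be independent $N(0,\sigma^2)$ variables with $\sigma>0$ fixed. Then $|\chi_g|=\Omega(n^m)$ with probability $1-e^{-\Omega(n)}$.*

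In this setting DualSearch makes graph cuts of total size $\Omega(n^{m+1})$. By Corollary 1, CubeSearch computes the same set with cuts of expected total size $O(n^m)$, which is proportional to the number of labellings. Theorem 4 also gives $|\mathcal V_g|/|\chi_g|\to1$ in probability.

For size and boundary length there are only $O(n^2)$ constraint instances. A positive fraction of them is therefore solved exactly, which is a precise form of the density observed in [16].

### 5.2 Combinatorial optimization

For $m=1$, Corollary 2 finds all breakpoints of a perturbed parametric minimum cut problem in almost linear time, with no monotonicity assumption. It also applies to project selection with $m$ group counts, after prerequisites are encoded as large pairwise penalties.

The proofs of Theorems 1 and 2 do not use the pairwise form of the energy. They hold for general submodular functions, with each graph cut replaced by a minimization over the free elements.

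## 6 Conclusions

After a small perturbation, the saving of a factor $n$ known for nested cuts extends to any fixed number of parameters. Without a perturbation it fails in general, assuming SETH. Our hard instances do not include the size constraint, and we have not determined the worst-case complexity when it is present. The results are asymptotic, and we have not measured the algorithm's speed on real images.

## References

1. M. Allman, V. Lo, S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Oper. Res. Lett.*, 2022.
2. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
3. F. Bökler, P. Mutzel. Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. *ESA*, 2015.
4. G. Borradaile, P. Klein, S. Mozes, Y. Nussbaum, C. Wulff-Nilsen. Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time. *SIAM J. Comput.*, 2017.
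5. J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
6. T. Brunsch, H. Röglin. Improved smoothed analysis of multiobjective optimization. *J. ACM*, 2015.
7. P. Carstensen. Complexity of some parametric integer and network programming problems. *Math. Program.*, 1983.
8. A. Chambolle, J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *IJCV*, 2009.
9. M. Eisner, D. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM*, 1976.
10. G. Gallo, M. Grigoriadis, R. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 1989.
11. D. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM*, 2001.
12. H. Hoefling. A path algorithm for the fused lasso signal approximator. arXiv:0910.0526.
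13. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *JCSS*, 2001.
14. P. Kohli, P. Torr. Dynamic graph cuts for efficient inference in Markov random fields. *IEEE TPAMI*, 2007.
15. R. Krauthgamer, O. Trabelsi. Conditional lower bounds for all-pairs max-flow. *ACM Trans. Algorithms*, 2018.
16. Y. Lim, K. Jung, P. Kohli. Multi-dimensional parametric mincuts for constrained MAP inference. arXiv:1307.7793.
17. L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544.
18. H. Röglin, S.-H. Teng. Smoothed analysis of multiobjective optimization. *FOCS*, 2009.
19. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
20. D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
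21. D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
22. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2

Let $\lambda$ be on a face $\Phi$ of dimension $k$, with maximal chain $x_0\subset\dots\subset x_r$. Put $d_i=L(x_i,\cdot)-L(x_{i-1},\cdot)$.

For two minimizers $x,y$ at $\lambda$, the affine function

$$L(x,\cdot)+L(y,\cdot)-L(x\cap y,\cdot)-L(x\cup y,\cdot)$$

is nonnegative on $\Phi$ and vanishes at the relatively interior point $\lambda$. It therefore vanishes on $\Phi$. Apply this to the pairs $x\cap x_i$ and $x_{i-1}$ with $A_i\subseteq x$, and sum over $i$. For every minimizer $x$ at $\lambda$ we obtain

$$L(x,\cdot)=L(x_0,\cdot)+\sum_{i:A_i\subseteq x}d_i\quad\text{on }\Phi.\tag{4}$$

The gradients of the $d_i$ along $\Phi$ depend only on the chain. If they are linearly dependent, a common zero on $\Phi$ imposes a nontrivial linear equation on the independent continuous variables $\sum_{p\in A_i}\xi_p$. This has probability zero. There are finitely many chains and faces, so almost surely the gradients are independent at every $\lambda$. In particular, $r\le k$.

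If $r<k$, then (4) shows that $g$ is affine on a short segment through $\lambda$, so $\lambda$ is not a vertex. If $r=k$, the equations $d_i=0$ determine $\lambda$ within $\Phi$, so it is a vertex.

Given a minimizer $x$, move slightly within $\Phi$ so that $d_i<0$ for $A_i\subseteq x$ and $d_i>0$ otherwise. By (4), $x$ becomes the unique minimizer. By continuity it remains so on an open subset of $Q$. Finally, every cell has a vertex, and each vertex has at most $2^m$ minimizers. ∎

### A.2 Proof of Theorem 1

We show by induction that $x^-$ and $x^+$ are minimizers over all labellings. This holds at the root. Suppose it holds for a cube with centre $c$ and side $s$. A child has centre $c'$ with $\|c-c'\|_1=ms/4$, and it uses $t=\pm ms/2$. Since $ms-ms/2>ms/4$, Lemma 1 places all unrestricted minimizers for the child between $x^-$ and $x^+$. This proves the claim.

Every $\lambda\in Q$ satisfies $\|\lambda-c\|_1\le ms/2<ms$. By Lemma 1, all minimizers of $L(\cdot,\lambda)$ lie between $x^-$ and $x^+$. Steps 3 and 4 thus find all facets on $Q$, and the final cubes cover $S$. The second assertion follows from Lemma 2. ∎

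### A.3 Proof of Lemma 3

Fix an ordered tuple $T=(q_1,\dots,q_k)$ of distinct pixels. Call a vertex on $\Phi$ a *$T$-vertex* if it has a maximal chain with $q_i\in A_i$ for all $i$. By Lemma 2, every vertex on $\Phi$ is a $T$-vertex for at least $\prod_i|A_i|$ tuples.

For $0\le i\le k$, define

$$G_i(\lambda)=\min\Big\{L(x,\lambda)-\sum_{j\le i}\xi_{q_j}\ :\ x\cap T=\{q_1,\dots,q_i\}\Big\},$$

and put $\theta_i=G_{i-1}-G_i$ for $i\ge1$. These functions do not depend on $\xi_T=(\xi_{q_1},\dots,\xi_{q_k})$. At a $T$-vertex, a minimizer is determined by its intersection with $T$. Hence $x_i$ is the unique labelling attaining $G_i$, and $\theta_i(\lambda)=\xi_{q_i}$.

**Change of variables.** Let $\rho_i$ be the density of $\xi_{q_i}$. Let $w\ge0$ be a measurable function of $\lambda$, of $\zeta$ and of the noise outside $T$. We claim that

$$\mathbb E\sum_{T\text{-vertices }\lambda}\frac{w(\lambda)}{\prod_i|A_i|}\ \le\ k!\int_\Phi\mathbb E\Big[w(\lambda)\prod_i\rho_i(\theta_i(\lambda))\Big]\,d\lambda.\tag{5}$$

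Condition on $\zeta$ and on the noise outside $T$. For a chain $x_0\subset\dots\subset x_k$, let $R$ be the set of points on $\Phi$ at which each $x_i$ uniquely attains $G_i$. Different chains give disjoint sets.

On $R$, the map $\theta=(\theta_1,\dots,\theta_k)$ is affine. By (1), the entries in row $i$ of its matrix have absolute value at most $|A_i|$. Its determinant therefore has absolute value at most $k!\prod_i|A_i|$.

A $T$-vertex in $R$ solves $\theta(\lambda)=\xi_T$. If the determinant is zero, there is almost surely no solution. Otherwise there is at most one, and we substitute $\xi_T=\theta(\lambda)$ in the integral over $\xi_T$. Summing over chains and removing the conditioning gives (5).

**Part (a).** Take $w=1$. The right side of (5) is at most $\beta$. Sum over the at most $n^k$ tuples. No randomness of $\zeta$ is used.

**Using the offset.** Fix an index $j$, a point $\lambda$ and the noise outside $T$. As a function of $\zeta$, each $G_i$ is continuous and piecewise linear. Where its derivative exists, it equals the size of any labelling attaining $G_i$.

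If $x$ attains $G_{j-1}$ and $y$ attains $G_j$, submodularity shows that $x\cap y$ attains $G_{j-1}$ and $x\cup y$ attains $G_j$. These two sets differ at $q_j$. Thus $\theta_j$ is strictly decreasing in $\zeta$.

Take $w=|\partial\theta_j/\partial\zeta|$ where this derivative exists, and $w=0$ elsewhere. At a $T$-vertex, $w=|A_j|$. Monotonicity gives

$$\mathbb E_\zeta\big[w\,\rho_j(\theta_j)\big]\le\phi\int\rho_j(\theta_j)\Big|\frac{\partial\theta_j}{\partial\zeta}\Big|\,d\zeta\le\phi.$$

Bounding the other densities by $\phi$ in (5), we obtain

$$\mathbb E\sum_{T\text{-vertices}}\ \prod_{i\ne j}\frac1{|A_i|}\le\beta.\tag{6}$$

**Part (b).** Sum (6) over the at most $kn^{k-1}$ pairs $(j,T)$ with $q_j=p$. A vertex with $p\in A_j$ appears for at least $\prod_{i\ne j}|A_i|$ such tuples, so its total weight is at least 1.

**Part (c).** Consider tuples with $p\notin T$. Let $u_p^0$ and $u_p^1$ be the thresholds of $p$ when all pixels of $T$ are fixed to 0 and to 1, respectively. Neither depends on $\xi_T$.

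Suppose that $p$ is not tied at a $T$-vertex $\lambda$. Then $p\notin x_k$ or $p\in x_0$. In the first case, Lemma 1 shows that every minimizer of $L_t(\cdot,\lambda)$ with $t<0$ contains $x_k$, and hence $T$. Fixing $T$ to 1 does not change these minimizers. At $t=0$, the labelling $x_k$ minimizes both problems and omits $p$, so both thresholds are at most 0. Hence $u_p(\lambda)=u_p^1(\lambda)$. In the second case, the symmetric argument gives $u_p(\lambda)=u_p^0(\lambda)$.

Take $w=\mathbf 1[|u_p^0|\le\eta]+\mathbf 1[|u_p^1|\le\eta]$. By (3), $\mathbb Ew\le4\phi\eta$ at each $\lambda$. Now sum (5) over $T$.

**Part (d).** Sum (6) over the triples $(i,j,T)$ with $i\ne j$ and $\{q_i,q_j\}\in E$. There are at most $2k^2|E|n^{k-2}$ of them. For a linked vertex, fix an edge between two blocks $A_i$ and $A_j$, and let the other entries of $T$ range over their blocks. These terms have total weight $1/|A_i|\ge1/\tau(\lambda)$. ∎

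### A.4 Proof of Theorem 2

If $p$ is free in a cube with centre $c$ and side $s$, then $|u_p(c)|\le ms$. By (3),

$$\Pr(p\text{ is free in the cube})\le2m\phi s.\tag{7}$$

There are $s^{-m}$ cubes of side $s$. A pixel free in one of them takes part in at most $2^{m+1}$ cuts in Step 2 of its children. The expected number of Step 2 cuts involving $p$ is therefore at most

$$2+\sum_{s=1,\frac12,\dots,\delta}2^{m+2}m\phi\,s^{1-m}=O\big(\phi\delta^{1-m}+\phi\log(2/\delta)\big).$$

Now let $Q$ have side $\delta$. By Lemma 2, Step 4 makes $O(|\mathcal V_Q|)$ cuts. If $p$ is free in $Q$, then $|u_p|\le2m\delta$ throughout $Q$. Apply (7) to the corners of $Q$, and Lemma 3(b) and (c) with $\eta=2m\delta$ to its other faces. Since $n\phi\delta\le1$,

$$\mathbb E\big[\mathbf 1[p\text{ is free in }Q]\,|\mathcal V_Q|\big]=O\Big(\phi\delta+\sum_{k=1}^m(\phi\delta)^k\big(n^{k-1}+\phi\delta n^k\big)\Big)=O(\phi\delta).$$

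Summing over the $\delta^{-m}$ cubes gives $O(\phi\delta^{1-m})=O(\phi^mn^{m-1})$. ∎

### A.5 Proof of Lemma 4

Divide $Q$ into $n^m$ equal cubes, and let $\Lambda$ be the set of their centres. Put $a=4m\delta$. Define $\kappa(\gamma)=\min(1,a/\gamma)$ for $0\le\gamma\le an$, and $\kappa(\gamma)=0$ for $\gamma>an$.

Given $\lambda\in\Lambda$, distinct pixels $p_1,\dots,p_k$ and labels $b_1,\dots,b_k$, define $\gamma_i$ as follows. Fix $p_j$ to $b_j$ for all $j<i$. Then $\gamma_i$ is the absolute difference between the minima of $L(\cdot,\lambda)$ with $p_i$ fixed to 0 and to 1. We claim that

$$\mathbf 1[N_Q\ge2^k]\le\sum_{\lambda\in\Lambda}\ \sum_{p_1,\dots,p_k}\ \sum_{b_1,\dots,b_k}\ \prod_{i=1}^k\kappa(\gamma_i).\tag{8}$$

Let $\mathcal F_1$ consist of $2^k$ of the labellings counted by $N_Q$. For $i=1,\dots,k$, let $P_i$ be the set of pixels on which the members of $\mathcal F_i$ do not all agree. Choose $p_i$ uniformly from $P_i$, let $b_i$ be a majority label of $p_i$ in $\mathcal F_i$, and let $\mathcal F_{i+1}$ consist of the members with that label. Since $|\mathcal F_i|\ge2^{k-i+1}$, the process completes, and the chosen pixels are distinct.

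Take $x\in\mathcal F_{k+1}$. It is within $\delta$ of the minimum at some point of $Q$. Let $\lambda\in\Lambda$ be nearest to that point. By (1),

$$L(x,\lambda)\le g(\lambda)+\delta+m\delta/2.$$

For each $i$, some $y\in\mathcal F_i$ differs from $x$ at $p_i$, and $x\triangle y\subseteq P_i$. At some point of $Q$ we have $L(y,\cdot)\le L(x,\cdot)+\delta$, so

$$L(y,\lambda)\le L(x,\lambda)+\delta+m\delta|P_i|.$$

Both minima defining $\gamma_i$ therefore lie in $[g(\lambda),g(\lambda)+a|P_i|]$. It follows that $1/|P_i|\le\kappa(\gamma_i)$. An outcome of the process has probability $\prod_i1/|P_i|$, and these probabilities sum to 1. This proves (8).

In a fixed term of (8), we have $\gamma_i=|\xi_{p_i}-Z_i|$, where $Z_i$ does not depend on $\xi_{p_1},\dots,\xi_{p_i}$. Integrate over $\xi_{p_1}$ first, then over $\xi_{p_2}$, and so on. Each integration contributes at most $2\phi\int_0^\infty\kappa=2\phi a\ln(en)$. There are at most $n^m(2n)^k$ terms. ∎

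### A.6 Proof of Theorem 3

Let $\ell=\lceil\sqrt{\log_2n}\rceil$, and let $\delta$ be the largest power of two with $16mn\phi\delta\ln(en)\le2^{-\ell}$. Lemma 4 gives $\Pr(N_Q\ge2^k)\le2^{m\ell^2-k\ell}$.

Put $k_0=(m+2)\ell$. For any constant $r$, this bound and (7) give

$$\mathbb E\big[\mathbf 1[p\text{ is free in }Q]\,N_Q^r\big]\le2m\phi\delta\,2^{rk_0}+\sum_{k\ge k_0}2^{r(k+1)+m\ell^2-k\ell}=n^{-1+o(1)}.$$

The number of cuts in Step 4 is polynomial in $N_Q$. Its other work is at most a polynomial in $N_Q$ times $\sum_{p\text{ free}}(1+\deg p)$. Summing over the $n^{m+o(1)}$ cubes of side $\delta$ gives the stated bounds for Step 4.

Step 2 and the contractions are bounded by (7), as in A.4. Merging the reports costs a further factor $O(\log n)$.

If $G$ is planar, give each free pixel its own source and sink as pendant nodes. The resulting graph is planar. By [4], a maximum flow with multiple sources and sinks in a directed planar graph with $N$ nodes takes $O(N\log^3N)$ operations. ∎

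### A.7 Proof of Theorem 4

The first assertion follows from Lemma 2 and Lemma 3(a). The latter also bounds the expected number of boundary vertices by $O((n\phi)^{m-1})$.

Summing Lemma 3(b) over $p$ gives $\mathbb E\sum\tau(\lambda)=O((n\phi)^m)$, where the sum is over interior vertices. By Lemma 3(d) and the Cauchy–Schwarz inequality, the expected number of linked interior vertices is at most

$$\Big(\mathbb E\sum\tau\Big)^{1/2}\Big(\mathbb E\sum_{\text{linked}}\frac1\tau\Big)^{1/2}=O\big(\phi^mn^{m-1}\sqrt{|E|}\big).$$

Choose a generic linear function on $\mathbb R^m$, and assign each cell to its lowest vertex. Every vertex receives at most $2^m$ cells.

At an interior vertex that is not linked, the cost of adding a block does not depend on the other blocks, because $L$ is pairwise on $G$. All $2^m$ unions of blocks with $x_0$ are then minimizers. Locally, their cells are the orthants in the coordinates $d_1,\dots,d_m$ of A.1. Exactly one of these cells is assigned to the vertex.

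Hence $\big||\mathcal V_g|-|\chi_g|\big|$ is at most $2^m$ times the number of vertices that are linked or on the boundary. ∎

### A.8 Proof of Corollary 2

We may assume that $\sigma\le1$ is a power of two. Let $\xi_p$ and $\zeta$ be uniform on $[0,\sigma/2]$. The algorithm samples only their first $\lceil3\log_2n\rceil$ binary places and runs on the rounded instance, with $\delta$ as in A.6. We compare this with the unrounded instance.

Rounding changes each unary coefficient by at most $2n^{-3}$. By Lemma 1, it changes each threshold by at most the same amount. For large $n$, (7) thus holds with $m+1$ in place of $m$.

A minimizer of the rounded instance is within $2n^{-2}\le\delta$ of the unrounded minimum. The unrounded $N_Q$ therefore bounds the number of rounded minimizers on $Q$, and the estimates of A.6 apply. Correctness follows from the first assertion of Theorem 1. Reported labellings that do not give facets are discarded.

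By Cramer's rule, every query point has $O(\log n)$ bits. After scaling, each cut has integer capacities $n^{O(1)}$. The deterministic algorithm of [5] solves such a problem with $N$ arcs in time $N^{1+o(1)}\log^{O(1)}n$. ∎

### A.9 Proof of Theorem 5

Take a $k$-CNF formula with $N$ variables, padded so that $m+1$ divides $N$. It has $N^{O(1)}$ distinct clauses. Split the variables into $m+1$ equal groups. Each group has $r=2^{N/(m+1)}$ assignments, numbered $1,\dots,r$.

**Inputs.** For $i\le m$ and $a\le r$, create two pixels $y_{ia}$ and $z_{ia}$. Their contribution to $L$ is

$$\Big(\frac{4a-3}{4r}-\lambda_i\Big)y_{ia}+\Big(\lambda_i-\frac{4a-1}{4r}\Big)z_{ia}.$$

No other term depends on $\lambda$.

**Gates.** Add one pixel for each gate of the following circuit.

1. For $i\le m$ and $a\le r$, the selector $s_{ia}$ is the AND of $y_{ia}$ and $z_{ia}$.
2. For each clause, take the OR of the selectors whose assignments satisfy it.
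3. For each assignment of the last group, take the AND of the gates of the clauses that it does not satisfy.
4. The output is the OR of the gates in layer 3.

There are $n=\Theta(r)$ pixels and $n^{1+o(1)}$ edges. Put $\omega_j=(4n)^{1-j}/(16r)$. A gate $o$ in layer $j$ with inputs $v_1,\dots,v_d$ contributes

$$\omega_j\,o\Big(2\sum_l(1-v_l)-1\Big)\ \text{ for AND},\qquad\omega_j(1-o)\Big(2\sum_lv_l-1\Big)\ \text{ for OR}.$$

All quadratic coefficients are negative, so the energy is submodular. The instance is short.

**Minimizers.** Correcting a wrong gate in layer $j$ lowers its own term by at least $\omega_j$. It raises the terms of the next layer by at most $2n\omega_{j+1}=\omega_j/2$. Hence every minimizer evaluates the circuit correctly.

Changing an input pixel changes the gate terms by at most $2\omega_1=1/(8r)$. So $s_{ia}=1$ implies $|4r\lambda_i-(4a-2)|\le3/2$, and at most one selector is on in each group. If the output is 1 in some minimizer, the formula is therefore satisfiable.

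Conversely, let a satisfying assignment have parts $a_1,\dots,a_{m+1}$. At $\lambda_i=(4a_i-2)/(4r)$, every input coefficient has absolute value at least $1/(4r)$. The minimizer is unique, its active selectors are the $s_{ia_i}$, and its output is 1. It gives a facet.

**Reading the answer.** In a minimizer, the output gate contributes $0$ if its value is 1, and $-\omega_4$ otherwise. All other terms of $f$ are even multiples of $\omega_4$. The formula is thus satisfiable exactly when the constant term of some facet is an even multiple of $\omega_4$.

Listing the facets in time $O(n^{m+1-\varepsilon})$, with $\varepsilon<1$, would decide $k$-SAT in time $2^{(1-\varepsilon/(m+1))N}N^{O(1)}$ for every $k$. This contradicts SETH. ∎

### A.10 Proof of Theorem 6

Suppose that an interior pixel at position $c$ has all four neighbours labelled $b\in\{0,1\}$. Turning it on changes $H$ by a vector $D(c,b)$. The coordinates of $D$ are the moment polynomials at $c$ and, if the boundary constraint is present, a nonzero multiple of $1-2b$.

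These $m$ functions are linearly independent on $(0,1)^2\times\{0,1\}$. Hence there are pairs $(c_1,b_1),\dots,(c_m,b_m)$ whose vectors $D(c_i,b_i)$ have nonzero determinant. By continuity, the determinant stays bounded away from zero when each $c_i$ varies in a small square. Choose a set $P_i$ of $\Omega(n)$ pixels in the $i$-th square, so that all chosen pixels have disjoint closed neighbourhoods.

The potentials are bounded. So there is a constant $K$ such that $\xi_q>K$ forces label 0 at a pixel $q$ throughout $S$, and $\xi_q<-K$ forces label 1.

For $p\in P_i$, let $a_p(\lambda)$ be the change in $L$ from turning $p$ on when its neighbours are labelled $b_i$. This is an affine function with gradient $D(c_p,b_i)$. Fix a small constant $\varepsilon>0$. Call $p$ *good* if the noise at its four neighbours forces their labels to be $b_i$ in the way just described, and $|a_p|\le\varepsilon$ at the centre of $S$.

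These events are independent, and their probabilities are bounded below by a positive constant. By the Chernoff bound, with probability $1-e^{-\Omega(n)}$ each $P_i$ contains $\Omega(n)$ good pixels.

Consider the hyperplanes $a_p=0$ of the good pixels. For small enough $\varepsilon$, any $m$ of them, one from each $P_i$, meet in the interior of $S$. Almost surely no $m+1$ of them have a common point. For a generic linear function, each of these $\Omega(n^m)$ intersection points is then the lowest point of a different region of the arrangement.

In every minimizer, the label of a good pixel is determined by the sign of $a_p$. Different regions therefore have different minimizers, and $|\chi_g|=\Omega(n^m)$. ∎
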